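\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\pb}{\overline{p}}

\begin{document}

\begin{flushleft}
{\Large\bf Energy depletion forces population bursts in weakly driven planar networks of unreliable neurons with long refractory periods}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Neuronal cultures generate both scale-free avalanches and population bursts, and it has been proposed that a slowly replenished energy resource keeps them at a percolation transition. We identify a topological obstruction to this mechanism. Consider a two-dimensional network of bounded density, with short links that do not cross, in which transmission can always fail and evoked spikes of a neuron are more than $n$ steps apart. The dynamics is otherwise arbitrary. We prove that, except with probability $O(L/\log(1/\rho))$, all spikes in a typical disc of radius $L$ during $n$ consecutive steps fall into two time intervals of length $T\le n$. Here $\rho$ is $1/T$ plus the mean number of spontaneous spikes per neuron in $n$ steps. The estimate is uniform in $n$, in the network size and in the length of the recording, and its logarithmic range in $L$ cannot be extended. We apply it to the energy model of Tyukin et al.\ on such networks, with slow recovery, still slower spontaneous drive, and evoked spikes that cost more than half of the energy capacity. Local averages of the energy then cannot settle at any level below capacity. If the mean energy deficit stays bounded away from zero, all but an arbitrarily small fraction of the spikes belong to brief local bursts of positive density. On the square lattice, with all spike costs between half and full capacity, a burst-free state with power-law avalanches is possible only if the rested network has been tuned to its percolation threshold in advance.

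\section*{Author Summary}
A network whose neurons spend energy when they fire might regulate itself to the point at which activity barely propagates. It might instead discharge in collective bursts and recharge in between. We show that geometry can decide between these outcomes. When connections are short and do not cross, a large avalanche leaves a trail of refractory cells that later avalanches cannot pass. Many avalanches can then share a region only by travelling along narrow lanes, and unreliable transmission does not let them travel far in this way. If spontaneous firing is rare, recovery is slow, and neurons fire often enough to deplete their energy, the spikes therefore gather into bursts. In a network with short crossing links, a depleted state of this kind can avoid bursts only by using the crossings frequently.

\section*{Introduction}
Self-organized criticality (SOC) is the idea that a slow feedback can bring a system to a phase transition and keep it there without external tuning. It became a hypothesis about neuronal tissue when power-law avalanches were recorded in cortical slices and dissociated cultures \cite{BP,Pasquale}. Cultures also display population bursts, in which many neurons fire almost together \cite{Wagenaar}. It is natural to ask which of these patterns a resource feedback should produce.

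Models with dynamic synapses support the SOC interpretation \cite{Levina}. Other studies, based on mean-field calculations and simulations, find that non-conservative networks oscillate around the transition \cite{Bonachela,Kinouchi19}. Tyukin et al.\ \cite{Tyukin} described a culture as a percolation network in the plane and gave each neuron an energy variable. They proposed that this variable keeps the network at its percolation transition. Their avalanche simulations used a fully connected network, which leaves open what the feedback does in a spatial one.

The closest rigorous results concern forest fires. The mean-field forest fire does become critical and stay so \cite{RT}. Kiss, Manolescu and Sidoravicius \cite{KMS} proved a conjecture of van den Berg and Brouwer \cite{BB} which rules out the analogous behavior on planar lattices just after the first critical time; see also \cite{BN22}. These arguments start from an independent configuration. They do not reach the long-time regime, about which little is known \cite{BN18}.

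Here we treat recordings of arbitrary length, for every planar network of bounded density with short links, unreliable transmission and an absolute refractory period. No independence, monotonicity, symmetry or stationarity is assumed. We show that under weak drive a typical region hosts at most two brief events per refractory period (Theorem~\ref{thm:bursts}). For the energy model with slow recovery and spikes costing more than half of the capacity, it follows that the local mean energy cannot be held at a depleted level, and that depletion forces bursts (Theorem~\ref{thm:energy}). On the square lattice, with all costs between half and full capacity, burst-free criticality requires fine tuning (Theorem~\ref{thm:tuning}).

The topological idea goes back to Burton and Keane \cite{BK}. It was developed for stationary planar forests by Chaika and Krishnan \cite{CK}, Bock, Damron and Hanson \cite{BDH}, and Garcia-Sanchez \cite{GS}. In particular, \cite{BDH} shows that translation-invariant coalescing walks on $\mathbb{Z}^2$ without bi-infinite trajectories form at most two components. We prove a finite, quantitative counterpart, derive the scarcity of long trajectories from transmission failures, and convert the bound on components into synchrony in time.

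The models and statements are given in Results. Materials and Methods lists the standard facts we use, and the Conclusion records what remains open. All proofs are in the Appendix.

\section*{Results}

\subsection*{Model}

\paragraph{Geometric model}
Fix $\Delta\ge1$. A \emph{network} consists of $N$ neurons at distinct points $x_1,\dots,x_N$ of a square of area at most $\Delta N$, together with directed links drawn as straight segments of length at most $1$. Every closed unit disc contains at most $\Delta$ neurons, so in- and out-degrees are at most $\Delta$. The network is \emph{planar} if any two links that intersect have an end neuron in common. Boxes of the square, triangular and honeycomb lattices are examples, with any subset of their directed links. We write $D(x,L)$ for the closed disc of radius $L$ about $x$.

\paragraph{General model of neuronal excitation}
At each time $t=1,2,\dots$ some neurons fire. A \emph{spike} is a pair $(i,t)$ such that neuron $i$ fires at time $t$. Each spike is either a \emph{seed} or is \emph{evoked}. An evoked spike $(j,t)$ has exactly one \emph{parent}, which is a spike $(i,t-1)$ with a link $i\to j$. Spikes at time $1$ are seeds. The \emph{avalanche} of a seed consists of the seed and its descendants. Let $\F_t$ be the history up to time $t$, including parents and any hidden variables. We use two hypotheses.
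\begin{itemize}
\item[(R)] \emph{Refractoriness.} Two evoked spikes of the same neuron are more than $n$ steps apart.
\item[(U)] \emph{Unreliability.} There is $u\in(0,1)$ such that, given $\F_t$, any $k$ spikes at time $t$ are all childless with probability at least $u^k$.
\end{itemize}
Hypothesis (U) holds whenever, given the past, neurons fire independently with probabilities bounded away from $1$. These probabilities may depend on the past in any way, so inhibition, plasticity and global control are allowed. The excitable networks of \cite{KC}, with transmission and stimulation probabilities bounded away from $1$, are an example.

The process is observed for $M\ge n$ steps. Brackets $\langle\cdot\rangle$ denote expectation together with an average over neurons $i$ and times $1\le t\le M$. The strength of the drive is measured by
\[
\eta=\frac{n}{NM}\,\Ex\#\{\text{seeds up to time }M+n\}.
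\]

\paragraph{Multi-agent model with energy}
Let $q_{i,t}\in\{0,1\}$ be the activity of neuron $i$, let $E_{i,t}\in[0,\Eb]$ be its energy, and let $k_{i,t}$ be the number of its in-neighbors that fire at time $t$. The initial state is arbitrary. Given the past, neurons update independently:
\begin{equation}\label{eq:model}
\begin{aligned}
\Pb(q_{i,t+1}=1\mid\F_t)&=\Big[1-(1-h)\big(1-p\sigma(E_{i,t})\big)^{k_{i,t}}\Big]\,\mathbf 1\{E_{i,t}>c_i(k_{i,t})\},\\
E_{i,t+1}&=(1-\varepsilon)E_{i,t}+\varepsilon\Eb-q_{i,t+1}\,c_i(k_{i,t}).
\end{aligned}
\end{equation}
Here $p,\varepsilon\in(0,1)$, $h\in[0,1/2]$, the gain $\sigma:[0,\Eb]\to[0,1]$ is continuous, and $c_i(k)\ge0$ is the cost of a spike. The spike $(i,t+1)$ is a seed if $k_{i,t}=0$. Otherwise its parent is the spike of the active in-neighbor of smallest index.

This is the multi-agent model of \cite{Tyukin} with two adjustments. The spontaneous firing probability $h$ is a separate parameter, so that the drive can be weak at bounded degree. We also read the firing probability printed there as the probability of not firing, as the mean-field equation of that paper requires.

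We assume throughout that, for some $c\in(\Eb/2,\Eb)$,
\begin{equation}\label{eq:cost}
c_i(k)\ge c\qquad\text{for all $i$ and all $k\ge1$.}
\end{equation}
For coordination number $z$ the cost in \cite{Tyukin} is $r_1+r_2k/z$. The avalanche exponents there were measured at $r_1=1.1$, $r_2=5.5$, $\Eb=4$. This cost satisfies (\ref{eq:cost}) for every $z\le6$.

The deficit $d_{i,t}=\Eb-E_{i,t}$ obeys
\begin{equation}\label{eq:deficit}
d_{i,t+1}=(1-\varepsilon)d_{i,t}+q_{i,t+1}c_i(k_{i,t}).
\end{equation}
Evoked spikes of one neuron at times $t<t'$ require $c(1-\varepsilon)^{t'-1-t}\le d_{i,t'-1}<\Eb-c$. Hence (R) holds with
\[
n=\left\lfloor\frac{\kappa}{|\log(1-\varepsilon)|}\right\rfloor,\qquad \kappa=\log\frac{c}{\Eb-c}>0 .
\]
Any $k$ neurons have at most $\Delta k$ out-neighbors, each of which stays silent with probability at least $(1-p)^\Delta/2$. Thus (U) holds with $u=2^{-\Delta}(1-p)^{\Delta^2}$. Finally, $\eta\le 2hn+n/M$.

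\subsection*{Emergence of population bursts}

Let $I$ be a finite interval of times and $T\ge1$ an integer. A disc is \emph{dispersed} in $I$ if the times in $I$ at which its neurons fire cannot be covered by two intervals of $T$ consecutive steps. Let $\mathcal B(I,L)$ be the set of $x\in\mathbb R^2$ for which $D(x,L)$ is dispersed in $I$, and let $|\mathcal B(I,L)|$ be its area.

The \emph{trace} of an evoked spike is the segment joining its neuron to that of its parent. Fix an integer $\tau\ge1$. An evoked spike at time $t\in I$ is \emph{re-entrant} in $I$ if its trace meets the trace of an evoked spike at a time $t'\in I$ with $t'<t-\tau$. The following inequality is the basis of all our results. It needs neither planarity nor (R).

\begin{prop}\label{prop:main}
Assume (U). Let $S(I)$ be the number of spikes in $I$. Let $Z(I)$ be the number of those that are seeds, are re-entrant, or occur at the first time of $I$. For every $L\ge1$ and every integer $K\ge2$,
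\[
\Ex|\mathcal B(I,L)|\le \frac{2+4\log(1/u)}{\log K}\,L\,\Ex S(I)+10\pi(L+K)^2\Big(\Ex Z(I)+\frac{\tau}{T}\,\Ex S(I)\Big).
\]
\end{prop}

Put $I_t=\{t,\dots,t+n-1\}$, with no spikes at times $t\le0$. The frequency of re-entry is
\[
r_\tau=\frac1{NM}\sum_{t=2-n}^{M}\Ex\#\{\text{spikes re-entrant in }I_t\}.
\]
Call $(j,s)$ an \emph{$(a,L,T)$-burst spike} if it is a spike and at least $aL^2$ neurons of $D(x_j,L)$ fire within $T$ steps of time $s$.

\begin{thm}\label{thm:bursts}
Assume (R) and (U) on a planar network. Let $2\le L\le\sqrt N$, $T\le n\le M$, and $\rho:=\eta+1/T\le1/2$. There is $C=C(\Delta,u)$ with the following properties.
\begin{enumerate}
\item[(a)] Dispersed discs are rare:
\[
\big\langle\mathbf 1\{D(x_i,L)\text{ is dispersed in }I_t\}\big\rangle\le\frac{CL}{\log(1/\rho)} .
\]
\item[(b)] For every $a>0$, the expected number of spikes up to time $M$ that are not $(a,L,T)$-burst spikes is at most
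\[
C\Big(a+\frac{L}{\log(1/\rho)}\Big)\frac{NM}{n}.
\]
\end{enumerate}
On a network that is not planar, both statements hold for every $\tau$ with $\rho:=\eta+\tau/T+r_\tau$, provided $\rho\le1/2$.
\end{thm}

Neither $n$ nor $N$ enters the constant. Given a radius $L$ and an error probability, one event duration $T$ therefore serves for all refractory periods $n\ge T$ and all sufficiently weak drives. If neurons fire at a rate of order $1/n$, the total number of spikes is of order $NM/n$, and (b) places most of them in bursts. Self-sustained activity, with no seeds after time $1$, is included.

\subsection*{Energy feedback and the percolation transition}

A \emph{slow limit} is a sequence of models (\ref{eq:model}) satisfying (\ref{eq:cost}), with $\Delta,p,\sigma,\Eb,c$ fixed, along which
\[
N\to\infty,\qquad \varepsilon\to0,\qquad h/\varepsilon\to0,\qquad \varepsilon M\to\infty .
\]
This is the separation of time scales under which SOC is usually sought. No relation between $N$ and the other parameters is imposed. In a slow limit $\varepsilon n\to\kappa$ and $\eta\to0$.

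Let $\delta=\langle d_{i,t}\rangle$ be the mean deficit, and let $E^L_{i,t}$ be the average energy of the neurons in $D(x_i,L)$. Let $f(a,L,T)$ be the expected number of $(a,L,T)$-burst spikes up to time $M$, divided by the expected number of all spikes up to time $M$.

\begin{thm}\label{thm:energy}
Consider a slow limit on planar networks, and fix $L\ge2$.
\begin{enumerate}
\item[(a)] If $\liminf\delta\ge\delta_0>0$, then for all fixed $a>0$ and $T\ge3$,
\[
\liminf f(a,L,T)\ge1-\frac{C}{\delta_0}\Big(a+\frac{L}{\log T}\Big),\qquad C=C(\Delta,p,\Eb,c).
\]
\item[(b)] For every constant $E^*\in[0,\Eb]$,
\[
\liminf\big\langle|E^L_{i,t}-E^*|\big\rangle\ge\frac{1-e^{-\kappa/10}}{3}\,(\Eb-E^*).
\]
\end{enumerate}
\end{thm}

The bound in (b) does not decrease with $L$. Fluctuations of the energy about a depleted level thus survive averaging over any fixed number of neighboring neurons. In particular, the feedback cannot hold the local mean energy at a critical value below $\Eb$.

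Critical clusters are large but have zero density, and this distinguishes them from bursts. Accordingly, call a slow limit \emph{burst-free} if
\[
\lim_{L\to\infty}\ \sup_{T}\ \limsup f(a,L,T)=0\qquad\text{for every }a>0 .
\]
For $h>0$, let $\mu(s)$ be the expected number of seeds at times $2,\dots,M$ whose avalanche has $s$ spikes, divided by the expected number of seeds at those times. Put $\pb=p\sigma(\Eb)$, the transmission probability of the rested network.

\begin{thm}\label{thm:tuning}
Consider a slow limit with $h>0$ on square boxes of $\mathbb Z^2$, with nearest neighbors linked in both directions. Suppose that $c\le c_i(k)\le c'$ for all $i$ and all $k\ge0$, where $c'<\Eb$ is fixed. If the limit is burst-free, then $\delta\to0$. Whenever $\delta\to0$,
\[
\mu(s)\to \Pb_{\pb}(|\mathcal C|=s)\qquad\text{for every }s\ge1,
\]
where $\mathcal C$ is the cluster of the origin in bond percolation with parameter $\pb$. Consequently, in a burst-free limit $\mu$ can converge to a probability distribution with a power-law tail only if $\pb=1/2$.
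\end{thm}

Without bursts, then, the feedback has no effect on the limiting avalanche law. For $\pb>1/2$ there are only two possibilities along subsequences. Either the deficit stays positive and bursts carry the activity, or it vanishes and a positive fraction of the seeds start avalanches that locally look like the infinite supercritical cluster.

The next statement shows that the first possibility occurs, and that the range $L\ll\log(1/\rho)$ in Theorem~\ref{thm:bursts}(a) is optimal for the class of planar networks.

\begin{prop}\label{prop:sharp}
Let the costs be as in Theorem~\ref{thm:tuning}, and let $\pb>1/2$.
\begin{enumerate}
\item[(a)] There is a slow limit on square boxes with $\liminf\delta>0$.
\item[(b)] There is a slow limit on planar networks, with choices of $T\le n$ and $L$, such that $\rho\to0$, $L=O(\log(1/\rho))$, and the left-hand side in Theorem~\ref{thm:bursts}(a) stays bounded away from zero.
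\end{enumerate}
\end{prop}

\subsection*{Comparison with other networks}

Unreliability cannot be dropped from Theorem~\ref{thm:bursts}(a). In a square box of side $m$, with $1\ll m\ll n$, let a reliable pulse run along each row once every $n+1$ steps. Delay the rows by $0$, $\lfloor n/3\rfloor$ and $\lfloor 2n/3\rfloor$ in rotation. With $T=m$ we have $\rho=O(1/m)$, yet most discs of radius $2$ are dispersed.

The term $r_\tau$ cannot be dropped for non-planar networks either. Superpose three slightly shifted independent copies of the process in Proposition~\ref{prop:sharp}(a). The proof of that proposition shows that a disc of radius $2$ then sees three widely separated events with probability bounded below.

The fully connected simulations of \cite{Tyukin} lie outside our setting and are not contradicted. The geometric networks of that paper have crossing links. For such networks, when the local density is bounded, the last sentence of Theorem~\ref{thm:bursts} gives a necessary condition: a burst-free slow limit with $\liminf\delta>0$ must have $\liminf r_\tau>0$ for every $\tau$. Otherwise the proof of Theorem~\ref{thm:energy}(a) would apply along a subsequence, with $\log(T/\tau)$ in place of $\log T$. A positive fraction of transmissions must therefore cross a link used earlier in the same refractory period, more than $\tau$ steps before.

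\section*{Materials and Methods}

\subsection*{Planar graphs and percolation}
Contracting edges preserves planarity. By Euler's formula, a simple bipartite planar graph has at most twice as many edges as vertices.

We use the following facts about bond percolation on $\mathbb Z^2$ with parameter $p'$ \cite{Grimmett,Kesten}. For $p'<1/2$ the cluster size has an exponentially decaying tail. For $p'>1/2$ the cluster is infinite with positive probability, and the duals of closed edges form a subcritical percolation. Increasing events are positively correlated (Harris' inequality).

The $j$th \emph{layer} of a cluster is the set of sites whose shortest open path to the origin has length $j$. Given the layers up to $j$, each remaining site with $k$ neighbors in layer $j$ joins layer $j+1$ independently, with probability $1-(1-p')^k$.

\subsection*{Construction of the energy model}
We realize (\ref{eq:model}) with independent coins. At each step a neuron tosses one \emph{spontaneous coin} with success probability $h$, and one coin with success probability $p\sigma(E_{i,t})$ for each active input. It fires if some coin succeeds and its energy exceeds the cost.

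\section*{Conclusion}

In planar networks of bounded density with short links, unreliable transmission and a long absolute refractory period, weakly driven activity is concentrated in at most two brief local events per period. This holds for every feedback rule. In the energy model with slow recovery and costly spikes, it makes depletion inseparable from bursting.

Several questions remain open. We have not shown that the deficit stays positive in every slow limit with $\pb>1/2$. The spatial scale that we obtain is logarithmic. It is optimal over all planar networks, but may be far larger on a homogeneous lattice. Our results allow a power-law histogram to coexist with bursts. They do not cover the classical forest-fire models, in which spreading is certain and regrowth has no dead time. For networks with crossing axons we have only a necessary condition for the absence of bursts.

\section*{Appendix. Proofs of technical statements}

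\subsection*{Proof of Proposition \ref{prop:main}}

Write $S=S(I)$ and $Z=Z(I)$. Call a spike at time $t\in I$ \emph{long} if $t+K\in I$ and the spike has a descendant at time $t+K$. Let $\Lambda$ be the number of long spikes.

{\it Long spikes are rare.} Put $m=\log K/(2\log(1/u))$, so that $u^{-m}=\sqrt K$. For a spike $s$ at time $t$, let $Y_k(s)$ be the number of its descendants at time $t+k$. Let $W(s)$ be the number of $k\ge1$ with $1\le Y_k(s)\le m$. By (U),
\[
\Pb(Y_{k+1}=0\mid\F_{t+k})\ge u^m\qquad\text{on }\{1\le Y_k\le m\}.
\]
The events $\{Y_k\ge1,\ Y_{k+1}=0\}$ are disjoint for different $k$. Summing over $k$ gives $\Ex[W(s)\mid\F_t]\le u^{-m}=\sqrt K$.

If $s$ is long, then $Y_k(s)\ge1$ for $1\le k\le K$, and so
\[
K\le W(s)+\frac1m\sum_{k=1}^K Y_k(s).
\]
Sum this over all long spikes. The descendants counted lie in $I$, and each has at most one ancestor $k$ steps earlier. Hence $K\Lambda\le\sum_sW(s)+KS/m$, where the sum may be extended to all spikes in $I$. Since $\log K\le\sqrt K$,
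\begin{equation}\label{eq:long}
\Ex\Lambda\le\Big(\frac1{\sqrt K}+\frac1m\Big)\Ex S\le\frac{1+2\log(1/u)}{\log K}\,\Ex S .
\end{equation}
The rest of the argument concerns a fixed realization.

{\it Cutting time into blocks.} Partition $\mathbb Z$ into blocks of $T$ consecutive times. Call a spike in $I$ a \emph{root} if it is counted by $Z$ or occurs in the first $\tau$ steps of its block. By averaging over the $T$ possible partitions, we can choose one for which the number $R$ of roots satisfies
\begin{equation}\label{eq:roots}
R\le Z+\tau S/T .
\end{equation}
A non-root spike is evoked, and its parent lies in $I$ and in the same block. Following parents up to the first root thus divides the spikes of $I$ into $R$ trees.

Traces of non-root spikes from different blocks are disjoint. Indeed, the later of two such spikes is not in the first $\tau$ steps of its block, so it occurs more than $\tau$ steps after the earlier one. If the traces met, it would be re-entrant and hence a root.

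{\it The skeleton.} Let $\Sigma\subset\mathbb R^2$ be the union of the traces of the long non-root spikes. The parent of a long non-root spike is long. All traces that one tree contributes to $\Sigma$ are therefore connected, within $\Sigma$, to the position of its root. So $\Sigma$ has at most $R$ components. By the previous paragraph, each component belongs to a single block and meets no trace of a non-root spike from another block.

A connected union of $j$ segments of length at most $1$ has an $L$-neighborhood of area at most $\pi L^2+2Lj$. To see this, add the segments one at a time, keeping the union connected. The neighborhood of each new segment has area at most $\pi L^2+2L$ and contains a disc of radius $L$ that is already covered. It follows that the set
\[
X=\{x:\operatorname{dist}(x,\Sigma)\le L\}\cup\{x: x\text{ is within distance }L+K\text{ of a root}\}
\]
satisfies
\begin{equation}\label{eq:X}
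|X|\le2L\Lambda+\pi L^2R+\pi(L+K)^2R .
\end{equation}

{\it Three paths from a dispersed disc.} Let $x\in\mathcal B(I,L)\setminus X$. The disc $D(x,L)$ contains spikes $s_1,s_2,s_3$ of $I$ from three different blocks, since otherwise two blocks would cover its spike times. No root lies in $D(x,L+K)$, and links have length at most $1$. By induction, $s_j$ has $K$ successive ancestors in $I$, and these and $s_j$ are non-root spikes of one block, located in $D(x,L+K)$. The $K$th ancestor is long, so its position belongs to $\Sigma$.

Travel straight from $x$ to the position of $s_j$, then along the traces towards this ancestor, and stop on first meeting $\Sigma$. The straight piece lies in $D(x,L)$ and misses $\Sigma$. The path therefore stops on a trace from the block of $s_j$, and the component it reaches belongs to that block. We obtain three polygonal paths in $D(x,L+K)$ that start at $x$, meet $\Sigma$ only at their ends, and end in three different components of $\Sigma$.

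{\it Counting.} The set $\mathcal B(I,L)\setminus X$ is bounded. Choose in it a maximal family $y_1,\dots,y_J$ with mutual distances greater than $2(L+K)$. Paths from different $y_j$ are disjoint. These paths and $\Sigma$ form a finite union of segments, which becomes a plane graph after subdivision at endpoints and intersections. Contract each component of $\Sigma$ to a vertex. For each $j$, contract the three paths from $y_j$, except for their last edges, to a vertex. The result is a simple bipartite planar graph with $3J$ edges and at most $J+R$ vertices. Thus $3J\le2(J+R)$, that is, $J\le2R$.

By maximality, the discs $D(y_j,2(L+K))$ cover $\mathcal B(I,L)\setminus X$. Its area is therefore at most $8\pi(L+K)^2R$. Together with (\ref{eq:X}) this gives
\[
|\mathcal B(I,L)|\le2L\Lambda+10\pi(L+K)^2R .
\]
Insert (\ref{eq:roots}), take expectations and use (\ref{eq:long}). $\square$

\subsection*{Proof of Theorem \ref{thm:bursts}}

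Constants $C$ depend only on $\Delta$ and $u$. By (R), there are at most $2NM/n$ evoked spikes up to time $M$. The expected number of seeds up to time $M$ is at most $\eta NM/n$. Both claims are therefore trivial if $L>\log(1/\rho)$, and we assume $L\le\log(1/\rho)$. Sums over $t$ run over the at most $2M$ values $2-n,\dots,M$.

{\it Summing Proposition \ref{prop:main}.} A neuron has at most one evoked spike in $I_t$, and each seed lies in at most $n$ windows. Hence
\[
\sum_t\Ex S(I_t)\le(2+\eta)NM,\qquad \sum_t\Ex Z(I_t)\le\Big(\eta+r_\tau+\frac2n\Big)NM .
\]
For a planar network take $\tau=1$. Suppose that $(j,s)$ is re-entrant in $I_t$ because of a spike at time $s'\le s-2$. The two traces share an end neuron $v$. This neuron fires at time $s-1$ or $s$, and also at time $s'-1$ or $s'$. These are distinct times in $\{t-1,\dots,t+n-1\}$, so by (R) one of the two spikes of $v$ is a seed. Moreover $x_j\in D(x_v,1)$, a disc that contains at most $\Delta$ evoked spikes of $I_t$. Each seed thus accounts for at most $\Delta$ re-entrant spikes in each of at most $n+1$ windows. This gives $r_1\le2\Delta\eta$.

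Since $T\le n$, in both the planar and the general case we obtain
\[
\sum_t\Big(\Ex Z(I_t)+\frac\tau T\,\Ex S(I_t)\Big)\le C\rho NM .
\]
Take $K=\lceil\rho^{-1/3}\rceil$ and a radius $L'\in[1,2\log(1/\rho)]$. Then $\log K\ge\frac13\log(1/\rho)$ and $(L'+K)^2\rho\le C\rho^{1/3}\le C/\log(1/\rho)$. Proposition~\ref{prop:main} yields
\begin{equation}\label{eq:sum}
\sum_t\Ex|\mathcal B(I_t,L')|\le\frac{CL'}{\log(1/\rho)}\,NM .
\end{equation}

{\it Statement (a).} If $D(x_i,L)$ is dispersed in $I_t$, then $D(x_i,1)\subset\mathcal B(I_t,L+1)$. Every point lies in at most $\Delta$ of the discs $D(x_i,1)$. The number of such $i$ is therefore at most $\Delta|\mathcal B(I_t,L+1)|/\pi$. Apply (\ref{eq:sum}) with $L'=L+1$.

{\it Statement (b).} Call an evoked spike \emph{sparse} if it is not an $(a,L,T)$-burst spike. Let $V_t$ be the number of sparse spikes in $I_t$, and let $v_t(x)$ count those located in $D(x,L/2)$. Then $\int v_t(x)\,dx=\pi L^2V_t/4$. The function $v_t$ vanishes outside a square of area $(\sqrt{\Delta N}+L)^2\le4\Delta N$, and $v_t\le CL^2$ everywhere.

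Suppose that $x\notin\mathcal B(I_t,L/2)$. The spikes of $I_t$ in $D(x,L/2)$ split into two groups, each confined to $T$ consecutive steps. Members of one group are within distance $L$ and time $T$ of each other. A group that contains a sparse spike thus involves fewer than $aL^2$ neurons, and hence fewer than $aL^2$ evoked spikes. So $v_t(x)\le2aL^2$. Integrating over $x$,
\[
V_t\le CaN+C|\mathcal B(I_t,L/2)| .
\]
Every time in $\{1,\dots,M\}$ lies in exactly $n$ of the windows. Summing over $t$, dividing by $n$ and using (\ref{eq:sum}) gives the required bound for evoked spikes. Seeds add at most $\rho NM/n$, which the bound absorbs. $\square$

\subsection*{Proof of Theorem \ref{thm:energy}}

{\it Statement (a).} The initial deficit and every cost actually paid are at most $\Eb$. Solving (\ref{eq:deficit}) gives
\[
\sum_{t=1}^M d_{i,t}\le\frac{\Eb}{\varepsilon}\Big(1+\sum_{t=1}^Mq_{i,t}\Big).
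\]
The expected number of spikes up to time $M$ is thus at least $N(\varepsilon M\delta/\Eb-1)$. This eventually exceeds $\varepsilon NM\delta_0/(2\Eb)$. Divide the bound of Theorem~\ref{thm:bursts}(b) by this number, and use $\varepsilon n\to\kappa$ and $\rho\to1/T$.

{\it Statement (b).} Take $T=\lfloor\sqrt n\rfloor$ and $m=\lfloor n/10\rfloor$, so that $\rho\to0$. Let $Q_{i,s}$ be the event that no neuron of $D(x_i,L)$ fires at times $s+1,\dots,s+m$. There are $n-m$ values $s\in I_t$ with $s+m\in I_t$. If the disc is not dispersed in $I_t$, then $Q_{i,s}$ fails for at most $2(T+m)$ of them. Average over $i$ and $t$. Theorem~\ref{thm:bursts}(a) and $n/M\to0$ give
\[
\liminf\langle\mathbf 1_{Q_{i,t}}\rangle\ge7/10 .
\]
Put $G_{i,t}=\Eb-E^L_{i,t}$, $b=\Eb-E^*$ and $\lambda=(1-\varepsilon)^m$, so that $\lambda\to e^{-\kappa/10}$. On $Q_{i,t}$ we have $G_{i,t+m}=\lambda G_{i,t}$, and hence
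\[
|G_{i,t+m}-b|+|G_{i,t}-b|\ge|\lambda G_{i,t}-b|+\lambda|G_{i,t}-b|\ge(1-\lambda)b .
\]
A time shift by $m$ changes the average of a bounded quantity by $O(m/M)$. Therefore $2\liminf\langle|G_{i,t}-b|\rangle\ge\frac7{10}(1-e^{-\kappa/10})b$, which implies the claim. $\square$

\subsection*{Proof of Theorem \ref{thm:tuning}}

Suppose that $\delta\ge\delta_0>0$ along a subsequence. Take $a=\delta_0/(4C)$, with $C$ from Theorem~\ref{thm:energy}(a). For every $L\ge2$ there is then a $T$ such that $\liminf f(a,L,T)\ge1/2$ along this subsequence. So the limit is not burst-free.

Now let $\delta\to0$ and fix an integer $g\ge1$. Let $H_i$ be the ball of lattice radius $2g+3$ about neuron $i$. Call a pair $(i,t)$, with $1\le t<M$, \emph{rested} if $t\ge2$, the ball $H_i$ lies inside the box, and $d_{j,t}\le\sqrt\delta$ for all $j\in H_i$. By Markov's inequality, the expected fraction of pairs that are not rested is
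\[
O\big(g^2\sqrt\delta+g/\sqrt N+1/M\big)\to0 .
\]
Eventually $\sqrt\delta<\min(c,\Eb-c')$. For a rested pair, all neurons of $H_i$ are then silent at time $t$ and can pay for any spike. Given $\F_t$, the pair $(i,t+1)$ is therefore a seed with probability exactly $h$ if $(i,t)$ is rested, and at most $h$ otherwise. So rested pairs contribute a fraction $1-o(1)$ of the expected number of seeds.

Condition on a rested pair and on a seed at $(i,t+1)$. With probability $1-O(g^3h)$, no other spontaneous coin succeeds in $H_i$ at times $t+1,\dots,t+g+1$. Activity from outside $H_i$ advances one link per step and cannot come within lattice distance $g+1$ of $i$ in this period. A neuron that fires in this period cannot fire again in it, because $c(1-\varepsilon)^g>\Eb-c$ eventually. A neuron of $H_i$ that has not yet fired has deficit at most $\sqrt\delta$. With $k$ active inputs it fires with probability $1-(1-\pb)^k+o(1)$, uniformly, by continuity of $\sigma$.

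The first $g$ generations of the avalanche thus converge in law to the first $g$ layers of $\mathcal C$. The event that the total size equals $s$ is determined by the first $s$ generations after the seed. Taking $g=s$ proves the convergence of $\mu(s)$.

For $\pb<1/2$ the limit has an exponential tail. For $\pb>1/2$ its total mass on finite sizes is less than $1$. This proves the last assertion. $\square$

\subsection*{Proof of Proposition \ref{prop:sharp}}

{\it A percolation estimate.} Fix $p'\in(1/2,\pb)$. There are $\gamma,b>0$ with the following property. If $w$ is large and $w\le\ell\le e^{\gamma w}$, any two sites of a $w\times\ell$ rectangle are joined inside it by a $p'$-open path with probability at least $b$.

Indeed, if they are not joined, they are separated by a dual circuit of closed edges, or by a dual path of closed edges with both ends on the boundary. If its diameter $r$ is less than $w/2$, it lies within distance $O(r)$ of one of the two sites. By exponential decay in the dual, for some $\alpha>0$ the probability of such a separation with $r\ge r_0$ is at most
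\[
Cw\ell e^{-\alpha w/2}+C\sum_{r\ge r_0}r^2e^{-\alpha r}.
\]
This is below $1/2$ when $\gamma$ is small and $r_0,w$ are large. Separations with $r<r_0$ are excluded by opening a bounded number of edges near the two sites. Harris' inequality gives the estimate.

{\it One rectangle.} Run (\ref{eq:model}) on such a rectangle, with $A=w\ell$ neurons and
\[
\varepsilon=A^{-2},\qquad h=\frac1{nA},\qquad M=n^2,\qquad w\to\infty .
\]
Then $h/\varepsilon\to0$, $\varepsilon M\to\infty$ and $A=o(n)$. Fix an integer $B\ge1$ so large that a deficit of at most $2\Eb e^{-B\kappa}$ implies $E>c'$ and $p\sigma(E)\ge p'$.

Let $t\ge Bn+2$, and prescribe an interval $I'\subset I_t$ of $\lfloor n/10\rfloor$ steps. Consider the event that exactly one spontaneous coin succeeds at times $t-Bn,\dots,t+n-1$, and that it does so in $I'$. This event is independent of the earlier history. Its probability is
\[
A\lfloor n/10\rfloor h(1-h)^{A(B+1)n-1}\to e^{-(B+1)}/10 .
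\]
On this event any earlier activity ends within $A$ steps, by (R). All deficits have therefore fallen below $2\Eb e^{-B\kappa}$ when the coin succeeds, and it produces a seed. The avalanche of this seed lasts at most $A$ steps. Each edge is tested at most once from a neuron that has fired to one that has not, with success probability at least $p'$. The avalanche can thus be coupled to contain the $p'$-cluster of the seed. We conclude that there is $b'>0$ such that any given neuron fires in $I'$, or in the $A$ steps after it, with probability at least $b'$.

{\it Statement (a).} Take $\ell=w$, and place $I'$ at the start of $I_t$. Then $\Ex d_{i,t+n}\ge b'c(1-\varepsilon)^n$ for all $i$ and all $t\ge Bn+2$. Hence $\liminf\delta\ge b'ce^{-\kappa}>0$.

{\it Statement (b).} Take $\ell=\lfloor e^{\gamma w}\rfloor$. Delete links from a square box of side $A$ so that it splits into rectangles of $w$ rows and $\ell$ columns. From a deterministic initial state, these rectangles evolve independently. Put $L=2w$ and $T=A$. Then $\rho\le2hn+n/M+1/A=O(1/A)$, so $\rho\to0$ and $L=O(\log(1/\rho))$.

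Every disc $D(x_i,L)$ contains neurons from three different rectangles. Prescribe for these rectangles the intervals that start at $t+\lfloor0.1n\rfloor$, $t+\lfloor0.4n\rfloor$ and $t+\lfloor0.7n\rfloor$. With probability at least $(b')^3$, the disc contains three spikes of $I_t$ whose times differ pairwise by more than $T$, and so it is dispersed. This holds for all $t\ge Bn+2$, which is a fraction $1-o(1)$ of the observation times. $\square$

\end{document}
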